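# The Price of Differential Privacy for Wide Multi-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of privately learning a fully connected ReLU network grows with its width $m$. The class consists of all networks of a fixed depth $L\ge3$ and input dimension $2m$ whose weights lie within constant Frobenius distance of a public Gaussian initialization. Without privacy, the sample complexity does not depend on $m$. We prove that for every $\eta>0$ there is a constant accuracy at which every $(\epsilon,\delta)$-differentially private algorithm needs $m^{1/2-\eta}/\epsilon$ samples, and every $\epsilon$-differentially private algorithm needs $m^{1-\eta}/\epsilon$. This holds even if the algorithm may output an arbitrary predictor. We match both exponents with algorithms that use $\tilde O(\sqrt m/\epsilon)$ and $O(m/\epsilon)$ samples at every fixed accuracy. For two-layer networks $O(\log m/\epsilon)$ samples suffice, so the polynomial cost begins exactly at depth three.

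## I. Introduction

Differential privacy (DP) [2] is the standard guarantee for models trained on personal data. These models are often neural networks with far more weights than examples. The usual private algorithms add noise to every weight, so their guarantees degrade as the network grows. A basic question is whether this is a defect of those algorithms or a real cost of privacy.

Private stochastic optimization over $p$ parameters needs about $\sqrt p/\epsilon$ samples [4]. That bound requires the learner to return a point of a prescribed parameter set. When the goal is only to predict well, the dimension disappears for generalized linear models (GLMs) [6]–[8]. Shen, Wang, Xiang, Ying and Wang [1] carried this program to neural networks. They obtained dimension-free excess risk bounds for well-specified non-convex GLMs and two-layer networks. For deeper networks near a Gaussian initialization, their bound needs a sample size at least linear in the width $m$. They single this out as its weak point, since it excludes overparameterization.

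We show that for distribution-free learning the dependence on the width cannot be removed, and we find its exponent. We use the architecture and initialization of [1]. Each layer may move a constant Frobenius distance, rather than the $O(1/\sqrt m)$ of the neural tangent kernel regime. The contributions are as follows.

1. **Privacy has a polynomial cost in the width** (Theorem 3). At every depth $L\ge3$, approximate DP needs $m^{1/2-\eta}/\epsilon$ samples and pure DP needs $m^{1-\eta}/\epsilon$. These bounds cover improper and computationally unbounded learners. They rest on a general lower bound for improper private learning (Theorem 2).

2. **Both exponents are optimal** (Theorem 4). We give an $(\epsilon,\delta)$-DP agnostic learner with $\tilde O(\sqrt m/\epsilon)$ samples. It competes with the best network in the class while using far fewer samples than there are neurons. The same analysis shows that $O(1)$ samples suffice without privacy, so the cost in Theorem 3 is due to privacy alone.

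3. **Depth three is the threshold.** With one hidden layer, $O(\log m/\epsilon)$ samples suffice under pure DP (Theorem 1).

The results concern the dependence on $m$ and $\epsilon$ at fixed accuracy. The algorithms are not computationally efficient. Proofs are in the appendices.

## II. Related Work

**Dimension-free private learning.** Beyond GLMs, Bassily, Mohri and Suresh [9] proved private margin bounds for networks that are free of the input dimension but depend on the number of neurons. Bombari and Mondelli [10] showed that overparameterization need not hurt private random-feature regression. Li et al. [11] explained the success of private fine-tuning through assumptions on the gradients. The width restrictions in [1] and [12] concern particular gradient methods. To our knowledge, no earlier work shows that every private learner must pay polynomially in the width for a network class that is learnable non-privately at no such cost.

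**Private lower bounds.** Fingerprinting arguments [4], [5] usually apply to algorithms that release an estimate of a parameter. For improper learning of binary classes, pure DP is characterized by representation dimension and one-way communication [13], [14]. Theorem 2(a) is the familiar argument from those papers. Under approximate DP, lower bounds for improper learners are known for thresholds [15] and for other combinatorial classes [16], [17].

**Non-private bounds near initialization.** Daniely and Granot [18] obtained bounds logarithmic in the width for two-layer networks and asked about deeper ones. Magen and Shamir [19] showed that a Frobenius constraint around a nonzero matrix gives no size-independent bound when the rest of the model is an arbitrary Lipschitz function. Our upper bounds for $L\ge3$ use the randomness of the initialization.

**Techniques.** Our hard distribution is modelled on Boolean hidden matching [20], [21] and the communication version of Forrelation [22], with moment matching as in [23]. One step of Theorem 2 is a max-information argument in the style of [24]. Our algorithm uses sample-and-aggregate [25], noisy second moments [26], and the energy-increment argument familiar from Szemerédi's regularity lemma.

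## III. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\odot$ for the coordinatewise product. The ReLU $\sigma(z)=\max\{z,0\}$ acts coordinatewise. Throughout, $0<\epsilon<1$.

**Definition 1** (Differential privacy [2]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.

**Assumption 1.** The depth $L\ge2$ and the radius $R\ge2$ are fixed. Inputs lie in the unit ball $\mathcal X$ of $\mathbb R^{2m}$ and labels lie in $[-1,1]$. The matrices $W_1^{(0)}\in\mathbb R^{m\times2m}$ and $W_2^{(0)},\dots,W_{L-1}^{(0)}\in\mathbb R^{m\times m}$ have $N(0,2/m)$ entries, and $W_L^{(0)}\in\mathbb R^{1\times m}$ has $N(0,1/m)$ entries. All entries are independent and known to the learner.

Let $\Theta$ be the set of tuples $\theta=(\Delta_1,\dots,\Delta_L)$ with $\|\Delta_l\|_F\le R$. The network is
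$$h_0(\theta,x)=x,\qquad h_l=\sigma\big((W_l^{(0)}+\Delta_l)h_{l-1}\big),\qquad f_\theta(x)=(W_L^{(0)}+\Delta_L)h_{L-1}.$$

**Definition 2** (Accuracy). Let $L_{\mathcal P}(f)=\mathbb E_{(x,y)\sim\mathcal P}|f(x)-y|$, and let $\hat L$ be its empirical version. An algorithm that maps $n$ i.i.d. samples to an arbitrary function $\hat f:\mathcal X\to\mathbb R$ is *$\alpha$-accurate* if for every distribution $\mathcal P$ on $\mathcal X\times[-1,1]$,
$$\mathbb E L_{\mathcal P}(\hat f)-\min_{\theta\in\Theta}L_{\mathcal P}(f_\theta)\le\alpha .$$

"With high probability" (w.h.p.) means with probability tending to one over $W^{(0)}$ as $m\to\infty$. The event never depends on $n$, $\epsilon$, $\delta$ or the algorithm. Constants $C$ depend only on $L$ and $R$, and $C_\alpha$ may also depend on $\alpha$.

**Lemma 1** (Standard tools [3], [27]).

1. Adding $N(0,2S^2\log(1.25/\delta)/\epsilon^2)$ noise to each coordinate of a statistic with $\ell_2$-sensitivity $S$ is $(\epsilon,\delta)$-DP.
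2. Let $\pi$ be a fixed distribution on $[-1,1]$-valued predictors. Sampling with density proportional to $e^{-n\epsilon\hat L/4}$ with respect to $\pi$ is $\epsilon$-DP. For every distribution $\pi'$, the expected empirical risk of the output is at most $\mathbb E_{\pi'}\hat L+4\,\mathrm{KL}(\pi'\|\pi)/(n\epsilon)$.
3. An $(\epsilon,\delta)$-DP algorithm is $(j\epsilon,je^{j\epsilon}\delta)$-DP with respect to changes of $j$ records.

**Lemma 2.** W.h.p., $\|W_l^{(0)}\|\le4$ for all $l$, and all $m$ singular values of $W_1^{(0)}$ are at least $1/2$. In that case $h_l$ and $f$ are bounded by $B=(4+R)^L$. They are also $C$-Lipschitz in $x$, and in $\theta$ for the metric $\max_l\|\Delta_l-\Delta_l'\|$. In this metric $\Theta$ has a $\kappa$-net of size $e^{C_\kappa m}$.

The singular value bounds are standard [28]. For the net, note that $\Delta_l$ is within $R/\sqrt r$ in operator norm of a sum of $r$ outer products of bounded vectors, each of dimension at most $2m$.

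## IV. Private Two-layer Neural Networks

With one hidden layer, a network can be approximated by sampling a few neurons and describing each one coarsely. This idea, used in [18] without privacy, makes the width almost free.

**Theorem 1.** Let $L=2$ and $\alpha>0$. W.h.p. there is an $\alpha$-accurate $\epsilon$-DP algorithm whenever $n\ge C_\alpha\log m/\epsilon$.

## V. Lower Bounds for Private Multi-layer Neural Networks

### A. A General Bound for Improper Learners

Let $(\mathcal P_u)_{u\in\{\pm1\}^m}$ be distributions on $\mathcal S\times\{\pm1\}$, where $\mathcal S$ is finite. For a classifier $c:\mathcal S\to\{\pm1\}$, put $\operatorname{adv}(c,u)=\mathbb E_{(s,y)\sim\mathcal P_u}[y\,c(s)]$.

**Definition 3.** The family is *$K$-hard* if every classifier $c$ satisfies $\Pr_u[\operatorname{adv}(c,u)\ge1/4]\le e^{-K}$ for uniform $u$.

Hardness gives a lower bound under pure DP. Under approximate DP it is not enough, because a learner that identifies $u$ exactly can release it cheaply. We prevent this by drawing the data from a mixture of nearby targets.

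**Theorem 2.** Let the family be $K$-hard, and let an $(\epsilon,\delta)$-DP algorithm map $n$ samples to a classifier $c$.

(a) Suppose that $\delta=0$, that $u$ is uniform, and that the samples come from $\mathcal P_u$. If $\mathbb E\operatorname{adv}(c,u)\ge3/4$, then $n\epsilon\ge K-1$.

(b) Suppose that $\delta\le10^{-6}/n$ and $0<\tau\le1$, and put $k=\lceil n\epsilon\rceil$. Draw $\mu\sim N(0,I_m)$, then independent $g_1,\dots,g_k\sim N(\mu,\tau^2I_m)$, and set $u_i=\operatorname{sign}(g_i)$. Let the samples come from $\frac1k\sum_i\mathcal P_{u_i}$. If $\mathbb E\operatorname{adv}(c,u_1)\ge3/4$, then $k\ge\tau\sqrt K/8$.

### B. A Hard Family Inside a Random Network

Let $L\ge3$ and fix an integer $t\ge5$. We hide the label in a slightly non-Gaussian vector, rotate this vector, and mask its signs by $u$. The first layer can remove the mask, and the random second layer partly undoes the rotation.

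Put $a=\frac4{3\pi}\sqrt{2/\pi}$, $a'=\sqrt{4-a^2}$ and $\chi(z)=\mathbb E\,\sigma(az+a'Z)$, where $Z\sim N(0,1)$. Since $\chi''$ is a multiple of a Gaussian density, $\chi$ is not a polynomial on $[-1,1]$. On this interval, subtract from $\chi$ its Gaussian-weighted projection onto the polynomials of degree less than $t$. Extend the result by zero and rescale it. This gives a function $\phi$ with
$$\|\phi\|_\infty=\lambda,\qquad \mathbb E[\phi(Z)Z^i]=0\ \ (0\le i<t),\qquad \mathbb E[\phi(Z)\chi(Z)]>0.\tag{1}$$
The constant $\lambda\le1/2$ depends only on $t$ and is fixed in Appendix B.

Write the polar decomposition $W_2^{(0)}/\sqrt2=HO$, with $H$ positive definite and $O$ orthogonal. Let $v$ be the first row of $W_3^{(0)}$. A sample $(s,y)\sim\mathcal P_u$ is generated as follows.

1. Draw a uniform sign $y$.
2. Draw independent $\xi_1,\dots,\xi_m$, where $\xi_j$ has density $1+y\operatorname{sign}(v_j)\phi$ with respect to $N(0,1)$.
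3. Obtain $\beta$ from $\operatorname{sign}(O^\top\xi)$ by flipping each coordinate independently with probability $1/4$.
4. Set $s=\beta\odot u$.

**Lemma 3.** W.h.p. this family is $K$-hard with $K\ge m^{1-4/t}/C_t$.

Fix a unit vector $x_0\in\ker W_1^{(0)}$. With $(\cdot)^+$ the pseudoinverse, define
$$x(s)=\frac{x_0}2+\frac{(W_1^{(0)})^+s}{4\sqrt m}.$$
Let $\theta_u$ have $\Delta_1=ux_0^\top/(2\sqrt m)$ and $\Delta_2=\Delta_3=0$. For $l\ge4$, let $\Delta_l$ replace the first row of $W_l^{(0)}$ by $e_1^\top$.

**Lemma 4.** There are constants $-1/2\le\gamma_-<\gamma_+\le1/2$, depending only on $t$ and on whether $L=3$, with the following property. For every $\kappa>0$, w.h.p., all $x(s)$ lie in $\mathcal X$, all $\theta_u$ lie in $\Theta$, and
$$\mathbb E_u\mathbb E_{(s,y)\sim\mathcal P_u}|f_{\theta_u}(x(s))-\gamma_y|\le\kappa,\qquad |f_{\theta_u}(x(s))-f_{\theta_{u'}}(x(s))|\le\frac{4\|u-u'\|}{\sqrt m}.$$

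The second inequality lets one network fit the whole mixture in Theorem 2(b). This gives our main lower bound.

**Theorem 3.** Let $L\ge3$ and $0<\eta<1/2$. There is $\alpha>0$, depending only on $\eta$, such that w.h.p. every $\alpha$-accurate $(\epsilon,\delta)$-DP algorithm satisfies
$$n\ge\frac{m^{1/2-\eta}}{\epsilon}\quad\text{if }\delta\le\frac{10^{-6}}n,\qquad\qquad n\ge\frac{m^{1-\eta}}\epsilon\quad\text{if }\delta=0 .$$

**Remark 1.** The only unknown part of the target is a rank-one update of the first layer, so low-rank fine-tuning does not avoid the bound. As in any distribution-free statement about a fixed class, the data distribution may depend on $W^{(0)}$. Such dependence is expected when a public model is fine-tuned on related data. The theorem says nothing about an initialization drawn independently of the distribution.

**Remark 2.** For $L=3$ the construction can be rescaled. Multiplying $\Delta_1$ and the second term of $x(s)$ by $2/\sqrt m$ multiplies the output by $2/\sqrt m$. Theorem 3 therefore also holds for networks with the radius $1/\sqrt m$ and the output factor $\sqrt m$ used in [1]. It does not apply to their linearizations.

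## VI. Private Multi-layer Neural Networks via Second Moments

The class has metric entropy of order $m$, so the exponential mechanism cannot be expected to reach $\sqrt m$. On the other hand, an $m\times m$ second-moment matrix can be released to constant operator-norm accuracy with $\tilde O(\sqrt m/\epsilon)$ samples. We show that a constant number of such matrices suffices for learning.

Let $\Theta_0\subset\Theta$ and $\mathcal X_0\subset\mathcal X$ be finite. Let $Q$ and $P$ be unknown distributions on these sets.

**Definition 4.** A *query* to $P$ of accuracy $\iota$ is a map $\Phi$ from $\mathcal X_0$ to the unit ball of $\mathbb R^M$. A *valid answer* is a symmetric matrix within $\iota$ of $\mathbb E_P\Phi\Phi^\top$ in operator norm. Queries to $Q$ are defined in the same way. A *$T$-procedure* is a deterministic algorithm that knows $W^{(0)},\Theta_0,\mathcal X_0$ and makes at most $T$ adaptive queries, each of accuracy $1/T$ and dimension $M\le Tm\log m$.

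**Lemma 5** (Regularity). For every $\alpha>0$ there is $T=T(\alpha,L,R)$ such that w.h.p. the following holds for all $\Theta_0,\mathcal X_0$. Some $T$-procedure outputs a partition of $\mathcal X_0$ into at most $T$ cells such that, for all $Q,P$ and all valid answers,
$$\mathbb E_{\theta\sim Q}\min_{\psi}\mathbb E_{x\sim P}|f_\theta(x)-\psi(x)|\le\alpha .$$
Here $\psi$ ranges over the functions that are constant on each cell.

The proof goes layer by layer. It writes each hidden vector as a function of $\theta$, plus a function of $x$, plus a remainder spread over many directions. A grid of $N$ parameters and $N$ inputs has $O(Nm)$ degrees of freedom, but its $N^2$ remainders meet about $N^2m$ independent Gaussians in the next layer. The next layer therefore acts on most remainders like fresh noise, even when $Q$ and $P$ depend on the initialization.

We apply Lemma 5 with $Q$ equal to the output distribution of a non-private learner.

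> **Algorithm 1: DP learning from second moments**
>
> 1. Fix finite nets $\Theta_0,\mathcal X_0$ such that rounding to them changes $f_\theta(x)$ by at most $\alpha$. Round all inputs, at training and at prediction time. Split the data into equal parts $D_1,D_2,D_3$.
> 2. Cut $D_1$ into batches of a constant size $n_0$, and minimize $\hat L$ over $\Theta_0$ on each batch. Use the minimizers as samples from $Q$ and the inputs in $D_2$ as samples from $P$.
> 3. Run the procedure of Lemma 5. Answer each query by applying the Gaussian mechanism to the empirical second moment of a fresh $1/T$ share of the relevant samples, and symmetrizing.
> 4. Run the exponential mechanism on $D_3$, with $\pi$ uniform over the functions that are constant on each cell and take values in $\alpha\mathbb Z\cap[-1,1]$.

**Theorem 4.** For every $L\ge2$ and $\alpha>0$, w.h.p. the following hold.

(a) Non-private empirical risk minimization is $\alpha$-accurate for $n\ge C_\alpha$.

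(b) For $0<\delta<1$, Algorithm 1 is $(\epsilon,\delta)$-DP. Run with $\alpha/C$ in place of $\alpha$, it is $\alpha$-accurate for
$$n\ge C_\alpha\frac{\sqrt{m\log m\,\log(2/\delta)}}{\epsilon}.$$

(c) There is an $\alpha$-accurate $\epsilon$-DP algorithm for $n\ge C_\alpha m/\epsilon$.

**Remark 3.** Let $L\ge3$. As the fixed accuracy tends to zero, the exponent of $m$ in the sample complexity tends to $1/2$ under approximate DP with polynomially small $\delta$, and to $1$ under pure DP. Without privacy it is $0$. The network has $p=\Theta(m^2)$ weights, so approximate DP costs $p^{1/4}$ rather than $\sqrt p$. The constant $C_\alpha$ that our proof gives in (a) and (b) is a tower of exponentials of height $O(L)$.

## VII. Conclusion

For ReLU networks near a public Gaussian initialization, width is free without privacy and nearly free under privacy at depth two. From depth three on, every private learner pays polynomially for it, with exponent $1/2$ under approximate DP and $1$ under pure DP. Two questions remain open. One is the right dependence on the accuracy. The other is whether a practical method, given a non-private training routine, can reach the exponent $1/2$.

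## References

[1] H. Shen, C.-L. Wang, Z. Xiang, Y. Ying, D. Wang, "Differentially private non-convex learning for multi-layer neural networks," arXiv:2310.08425.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[3] C. Dwork, A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[4] R. Bassily, A. Smith, A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," FOCS, 2014.

[5] M. Bun, J. Ullman, S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[6] P. Jain, A. Thakurta, "(Near) dimension independent risk bounds for differentially private learning," ICML, 2014.

[7] S. Song, T. Steinke, O. Thakkar, A. Thakurta, "Evading the curse of dimensionality in unconstrained private GLMs," AISTATS, 2021.

[8] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah, "Differentially private generalized linear models revisited," NeurIPS, 2022.

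[9] R. Bassily, M. Mohri, A. T. Suresh, "Differentially private learning with margin guarantees," NeurIPS, 2022.

[10] S. Bombari, M. Mondelli, "Privacy for free in the overparameterized regime," arXiv:2410.14787.

[11] X. Li et al., "When does differentially private learning not suffer in high dimensions?" NeurIPS, 2022.

[12] P. Wang, J. Zhou, P. Liznerski, M. Kloft, "Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov-Arnold networks," arXiv:2601.22409.

[13] A. Beimel, K. Nissim, U. Stemmer, "Characterizing the sample complexity of private learners," ITCS, 2013.

[14] V. Feldman, D. Xiao, "Sample complexity bounds on differentially private learning via communication complexity," COLT, 2014.

[15] N. Alon, R. Livni, M. Malliaris, S. Moran, "Private PAC learning implies finite Littlestone dimension," STOC, 2019.

[16] P. Dharangutte, A. Sanyal, "New lower bounds for private PAC learning," arXiv:2610.41980.

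[17] S. Moran, A. Shlimovich, C. Yan, "Separating online and private learnability using random graphs," arXiv:2612.36889.

[18] A. Daniely, E. Granot, "On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation," ALT, 2024.

[19] R. Magen, O. Shamir, "Initialization-dependent sample complexity of linear predictors and neural networks," NeurIPS, 2023.

[20] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," STOC, 2007.

[21] E. Verbin, W. Yu, "The streaming complexity of cycle counting, sorting by reversals, and other problems," SODA, 2011.

[22] U. Girish, R. Raz, A. Tal, "Quantum versus randomized communication complexity, with efficient players," ITCS, 2021.

[23] I. Diakonikolas, D. Kane, A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," FOCS, 2017.

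[24] R. Rogers, A. Roth, A. Smith, O. Thakkar, "Max-information, differential privacy, and post-selection hypothesis testing," FOCS, 2016.

[25] K. Nissim, S. Raskhodnikova, A. Smith, "Smooth sensitivity and sampling in private data analysis," STOC, 2007.

[26] C. Dwork, K. Talwar, A. Thakurta, L. Zhang, "Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis," STOC, 2014.

[27] F. McSherry, K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[28] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, 2001.

[29] R. O'Donnell, *Analysis of Boolean Functions*, 2014.

[30] S. Janson, *Gaussian Hilbert Spaces*, 1997.

## Appendix A. Omitted Proofs in Section IV

**Proof of Theorem 1.** Assume $\alpha\le1$. Write $W=W_1^{(0)}$, and let $f(x)=\langle v,\sigma((W+\Delta)x)\rangle$ be an optimal network. Write the $j$-th row of $\Delta$ as $t_j\omega_j$, where $t_j$ is the least positive multiple of $m^{-1/2}$ for which $\|\omega_j\|\le1$. Then $\sum_j|v_j|t_j\le V:=(4+R)(R+1)$, and
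$$f(x)=\langle v,\sigma(Wx)\rangle+\sum_jv_jt_j\Big[\sigma\Big(\frac{(Wx)_j}{t_j}+\langle\omega_j,x\rangle\Big)-\sigma\Big(\frac{(Wx)_j}{t_j}\Big)\Big].$$
Each bracket is bounded by $1$ and is $1$-Lipschitz in $\langle\omega_j,x\rangle$.

Draw $k=\lceil\alpha^{-2}\rceil$ independent tuples $(j,t_j,\operatorname{sign}v_j,\omega_j)$ with probabilities $|v_j|t_j/V$. Assign the remaining probability to a tuple with sign $0$. Replace the sum by $V$ times the average of the sampled signed brackets, and add independent $N(0,I/k)$ noise to $v$ and to each sampled $\omega_j$. For each $x$, the result differs from $f(x)$ by at most $C\alpha$ in expectation. Clip it to $[-1,1]$, which cannot increase the loss, and call its law $\pi'$.

Define $\pi$ by the same formula, with all vectors drawn from $N(0,I/k)$ and the discrete labels uniform over their at most $Cm^{3/2}$ possible values. Then $\mathrm{KL}(\pi'\|\pi)\le C(k^2+k\log m)$. Apply Lemma 1(2) with privacy parameter $\alpha\epsilon$. Exchanging a training record with a test record shows that the expected population risk exceeds the expected empirical risk by at most $2(e^{\alpha\epsilon}-1)$. The excess risk is therefore at most $C\alpha+C_\alpha\log m/(n\epsilon)$. Rescale $\alpha$. ∎

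## Appendix B. Omitted Proofs in Section V

We use three classical inequalities [29], [30].

- **Bonami.** A polynomial $F$ of degree $k$ on the uniform cube satisfies $\|F\|_q\le q^{k/2}\|F\|_2$ for $q\ge2$.
- **Nelson.** If $X,Y$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\|\mathbb E[F(X)\mid Y]\|_2\le\|F\|_{1+\rho^2}$.
- **Gebelein.** Suppose instead that the cross-covariance has operator norm $\rho$, and that the Hermite expansions of $F$ and $G$ start at degrees at least $i$ and $j$. Then $|\mathbb EF(X)G(Y)|\le\rho^{\max(i,j)}\|F\|_2\|G\|_2$. This holds because conditional expectation preserves Hermite degree and has norm at most $\rho^k$ in degree $k$.

**Proof of Theorem 2.** Call $c$ *good for $u$* if $\operatorname{adv}(c,u)\ge1/4$. Since $\operatorname{adv}\le1$, an expected advantage of $3/4$ means that $c$ is good with probability at least $2/3$.

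For (a), compare with the output on one fixed dataset. Group privacy and hardness give $2/3\le e^{n\epsilon}e^{-K}$. We prove (b) in four steps.

*Step 1: fix the assignment.* Each example first picks a uniform component in $[k]$. Let $n_i$ be the number of examples that pick $i$. Then $\mathbb E[n_1\epsilon]\le1$ and
$$\mathbb E\sum_in_ie^{n_i\epsilon}=ne^\epsilon\Big(1+\frac{e^\epsilon-1}k\Big)^{n-1}\le ne^e\le16n .$$
Put $\delta_i=n_ie^{n_i\epsilon}\delta$. By Markov's inequality, the bounds
$$n_1\epsilon\le6,\qquad \sum_i\delta_i\le96n\delta\le10^{-4}$$
fail with total probability at most $1/3$. So some assignment satisfies them and makes $c$ good for $u_1$ with conditional probability at least $1/3$. Fix this assignment. The randomized map from $g=(g_1,\dots,g_k)$ to $c$ is then $(n_i\epsilon,\delta_i)$-DP with respect to $g_i$.

*Step 2: the output is good for a fresh target.* Let $g_0\sim N(\mu,\tau^2I)$ be a fresh draw. For a fixed classifier put $\omega_c(\mu)=\Pr[c\text{ is good for }\operatorname{sign}(g_0)\mid\mu]$. The vector $\operatorname{sign}(g_0)$ is uniform, so $\mathbb E_\mu\omega_c(\mu)\le e^{-K}$ for each fixed $c$.

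For the actual output, replace $g_1$ by $g_0$ in the input, apply privacy, and then exchange the names of $g_0$ and $g_1$. This gives
$$\mathbb E\,\omega_c(\mu)\ge e^{-6}(1/3-10^{-4})>8\cdot10^{-4}.\tag{2}$$

*Step 3: a likelihood ratio.* Let $p_i$ be the law of $c$ given $\mu,g_1,\dots,g_i$. The $g_j$ are independent given $\mu$, so $p_i(E)\le e^{n_i\epsilon}p_{i-1}(E)+\delta_i$ for every set $E$. Taking $E=\{c:p_i(c)>2e^{n_i\epsilon}p_{i-1}(c)\}$ gives $p_i(E)\le2\delta_i$.

Write $F_c(g)=p_k(c)$ and $\bar F_c(\mu)=p_0(c)$. Outside an event of probability $2\cdot10^{-4}$, the output satisfies $F_c\le2^ke^{n\epsilon}\bar F_c\le e^{2k}\bar F_c$. With (2), this yields
$$e^{-8}\le\sum_c\mathbb E\big[F_c\,\omega_c\mathbf 1\{F_c\le e^{2k}\bar F_c\}\big]\le e^k\sum_c\mathbb E\Big[\sqrt{F_c(g)}\,\sqrt{\bar F_c(\mu)}\,\omega_c(\mu)\Big].\tag{3}$$

*Step 4: hypercontractivity.* The law of $\mu$ given $g$ depends only on the mean of the $g_i$. After normalization, this mean has correlation $\rho$ with $\mu$, where $\rho^2=k/(k+\tau^2)$. Define $r$ by
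$$\frac1r=\frac1{1+\rho^2}-\frac12=\frac{\tau^2}{4k+2\tau^2}\ge\frac{\tau^2}{6k}.$$
By Cauchy–Schwarz, Nelson and Hölder, in that order, the last expectation in (3) is at most
$$\big\|\sqrt{F_c}\big\|_2\,\Big\|\sqrt{\bar F_c}\,\omega_c\Big\|_{1+\rho^2}\le\big\|\sqrt{F_c}\big\|_2\,\Big\|\sqrt{\bar F_c}\Big\|_2\,\|\omega_c\|_r\le\Pr[c]\,e^{-K/r}.$$
Summing over $c$ gives $K\tau^2\le6k(k+8)\le54k^2$. ∎

**Proof of Lemma 3.** *Submatrices of $O$.* The matrix $O$ is Haar distributed, so $\Pr[|\langle z,Oz'\rangle|>w]\le2e^{-mw^2/2}$ for fixed unit vectors $z,z'$. For each $D\le m$, take a union bound over the $\binom mD^2$ submatrices of size $D\times D$ and over two $1/4$-nets of size $9^D$. W.h.p., for all $D$, each such submatrix has squared norm at most an absolute constant times $(D/m)\log(em/D)$. Hence, for some $C_0=C_0(t)\ge1$ and every $D\ge1$,
$$\|O_{I,S}\|\le C_0(D/m)^{1/2-1/t}\qquad\text{whenever }|I|,|S|\le D.\tag{4}$$
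Fix an initialization that satisfies (4). Set $C_1=C_0(et)^{1/2}$ and $\lambda=C_1^{-t}/2$.

*Fourier coefficients.* Let $|S|=k\ge1$ and $\beta^S=\prod_{i\in S}\beta_i$. Expanding the density of $\xi$ gives
$$|\mathbb E[\beta^S\mid y]|\le\sum_{I\subseteq[m]}\Big|\mathbb E\Big[\prod_{i\in S}\operatorname{sign}\big((O^\top Z)_i\big)\prod_{j\in I}\phi(Z_j)\Big]\Big|,\qquad Z\sim N(0,I_m).$$
The term $I=\emptyset$ vanishes. Suppose $|I|=j\ge1$. The Hermite expansion of the first product starts at degree $k$. By (1), that of the second starts at degree at least $tj$.

Put $D=\max(k,tj)$. Since $j\le D/t\le m$, we have $\binom mj\le(etm/D)^{D/t}$. By Gebelein's inequality and (4), the sets of size $j$ contribute at most
$$\lambda^jC_1^D\Big(\frac D{etm}\Big)^{(1/2-2/t)D}\le(\lambda C_1^t)^j\,C_1^k\Big(\frac km\Big)^{(1/2-2/t)k}.$$
Here we used $D\le k+tj$ and the fact that $D\mapsto(D/(etm))^D$ decreases on $(0,tm]$. Sum over $j$ and put $M=m^{1-4/t}/C_1^2$. The random flips give the separate bound $2^{-k}$, so
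$$|\mathbb E[\beta^S\mid y]|\le\min\{2^{-k},(k/M)^{k/2}\}.\tag{5}$$

*Tail bound.* For any classifier $c$,
$$\operatorname{adv}(c,u)=\sum_{S\ne\emptyset}\hat c(S)\,\mathbb E[y\beta^S]\,u^S,\qquad\sum_S\hat c(S)^2=1.$$
Let $F_k$ be the part of degree $k$, and let $K=\lfloor M/1500\rfloor$. For $k\le K$, apply Bonami's inequality with $q=2K/k$. By (5), $\|F_k\|_q\le(2K/M)^{k/2}\le(10e)^{-k}$. Thus $\Pr[|F_k|>10^{-k}]\le e^{-2K}$.

The sum of the remaining parts has $L_2$ norm at most $2^{-K}$. It therefore exceeds $1/8$ with probability at most $64\cdot4^{-K}$. Since $1/9+1/8<1/4$,
$$\Pr_u[\operatorname{adv}(c,u)\ge1/4]\le Ke^{-2K}+64\cdot4^{-K}\le e^{-K}$$
for large $m$. ∎

**Proof of Lemma 4.** By Lemma 2, $\|x(s)\|\le1$. Also $\|\Delta_1\|_F=1/2$, and w.h.p. $\|\Delta_l\|_F\le2$ for $l\ge4$. The first hidden layer is $h_1=\sigma(s+u)/(4\sqrt m)$. The output is $\langle v,h_2\rangle$ if $L=3$ and $\sigma(\langle v,h_2\rangle)$ otherwise. The Lipschitz bound follows from $\|v\|,\|W_2^{(0)}\|\le4$.

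Put $A=W_2^{(0)}/\sqrt2$ and $b=(1+\beta)\odot(1+u)$. For $s=\beta\odot u$ we have $\sigma(s+u)=b/2$, so
$$\langle v,h_2\rangle=\frac{\sqrt2}{8\sqrt m}\langle v,\sigma(Ab)\rangle.\tag{6}$$
We find the limit of (6) in probability, jointly over $W^{(0)}$, $u$ and the sample.

By (1), $\|\xi\|^2/m\to1$. Given $\xi$, the vector $O^\top\xi$ is uniform on a sphere. The law of large numbers therefore gives
$$\|b\|^2/m\to4,\qquad\langle\xi,Ob\rangle/m=\langle O^\top\xi,b\rangle/m\to\tfrac12\sqrt{2/\pi}.$$

The matrix $H$ is independent of $(\xi,Ob)$, has bounded norm w.h.p., and has a law invariant under orthogonal conjugation. Moreover, $\operatorname{tr}H/m\to8/(3\pi)$ by the quarter-circle law, and $\operatorname{tr}H^2/m\to1$. By concentration on the sphere, $\langle z,H^iz\rangle-\operatorname{tr}H^i/m\to0$ for $i=1,2$ and every unit vector $z$ independent of $H$. Polarization now gives
$$\langle\xi,Ab\rangle/m\to a,\qquad\|Ab\|^2/m\to4.$$

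Condition on $(v,y,\xi)$, and let $U$ be orthogonal with $U\xi=\xi$. Replacing $A$ by $UA$ preserves its law and replaces $O$ by $UO$. This leaves $O^\top\xi$, and hence $b$, unchanged. So the component of $Ab$ orthogonal to $\xi$ has a uniform direction. We can therefore couple $Ab$ with a standard Gaussian vector $Z$, independent of $(v,y,\xi)$, so that
$$\|Ab-a\xi-a'Z\|/\sqrt m\to0.$$

The ReLU is $1$-Lipschitz, and the triples $(\sqrt m\,v_j,\xi_j,Z_j)$ are i.i.d. given $y$. Hence (6) converges to $y\gamma_0$, where
$$\gamma_0=\frac{\sqrt2}8\,\mathbb E|\sqrt m\,v_1|\cdot\mathbb E[\phi(Z_1)\chi(Z_1)]\in(0,1/2].$$
Take $\gamma_\pm=\pm\gamma_0$ if $L=3$, and $\gamma_\pm=\sigma(\pm\gamma_0)$ otherwise. The output is bounded on the event of Lemma 2, so on that event it converges in $L_1$. Markov's inequality over $W^{(0)}$ finishes the proof. ∎

**Proof of Theorem 3.** Choose $t>4/\eta$, and put $\gamma=(\gamma_+-\gamma_-)/2$. Choose positive constants $\alpha,\kappa,\tau$ with $\alpha,\kappa,5\sqrt\tau\le\gamma/24$, and work on the events of Lemmas 3 and 4.

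Give the learner the examples $(x(s),\gamma_y)$. Define $c(s)=1$ if $\hat f(x(s))\ge(\gamma_++\gamma_-)/2$, and $c(s)=-1$ otherwise. This preserves privacy, and each classification error costs at least $\gamma$ in absolute loss.

In the setting of Theorem 2(b), let $u=\operatorname{sign}(\mu)$. A coordinate of $u_i$ differs from that of $u$ with probability $\arctan(\tau)/\pi$, so $\mathbb E\|u-u_i\|\le\sqrt{4\tau m/\pi}$. Each $u_i$ is uniform. By Lemma 4, $f_{\theta_u}$ has expected risk at most $\kappa+5\sqrt\tau$ on the mixture. In the setting of Theorem 2(a), its expected risk is at most $\kappa$.

In both settings an $\alpha$-accurate learner has expected risk at most $\gamma/8$, and hence expected classification error at most $1/8$. Its expected advantage is then at least $3/4$, where in (b) we use the symmetry of the components. Apply Theorem 2 with $K\ge m^{1-4/t}/C_t$. For large $m$, the slack in $4/t<\eta$ absorbs the constants. ∎

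## Appendix C. Omitted Proofs in Section VI

Let $G\sim N(0,\frac2mI_m)$, and define
$$\bar\sigma_\tau(w)=\mathbb E\,\sigma(w+\tau G),\qquad \nu_\tau(w)=\mathbb E\|\sigma(w+\tau G)\|^2.$$
Both $\bar\sigma$ and $\sqrt\nu$ are $1$-Lipschitz in $w$ and $\sqrt2$-Lipschitz in $\tau$. A *test function* is a function on $\{w\in\mathbb R^m:\|w\|\le C\}$ of one of the forms
$$\langle z',\bar\sigma_\tau(w+z)\rangle,\qquad\langle\bar\sigma_\tau(w+z),\bar\sigma_\tau(w+z')\rangle,\qquad\nu_\tau(w+z),\tag{7}$$
with $\|z\|,\|z'\|,\tau\le C$. We first show that all test functions are nearly linear in one feature map.

**Lemma 6.** For every $\kappa>0$ there are $T_0$, independent of $m$, and a map $\Phi$ into the unit ball of dimension at most $T_0m\log m$, with the following property. Each test function is uniformly within $\kappa$ of $\langle\omega,\Phi(w)\rangle$ for some $\omega$ with $\|\omega\|\le T_0$.

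*Proof.* Put $y_j=(z_j,z_j',\tau\sqrt{2/m})$, so that $\sum_j\|y_j\|^2\le C$. Each test function equals $\sum_j\varphi(w_j,y_j)$ for one of three fixed functions $\varphi$ on $\mathbb R\times\mathbb R^3$. Each $\varphi$ is continuous and positively homogeneous of degree two.

Fix a small $\iota>0$. Set $\hat w_j=0$ if $|w_j|<\iota/\sqrt m$. Otherwise round $w_j$ toward zero to a signed power of $1+\iota$. There are at most $C_\iota\log m$ possible nonzero values $b$, and $\|w-\hat w\|\le C\iota$. Test functions are $C$-Lipschitz, so rounding changes them by at most $C\iota$.

The function $\varphi_0(b,y)=\varphi(b,y)-\varphi(b,0)-\varphi(0,y)$ vanishes when $b=0$ or $y=0$. By homogeneity and uniform continuity on the sphere, there is $\Lambda=\Lambda(\iota)$ such that $|\varphi_0(b,y)|\le\iota(b^2+\|y\|^2)$ unless
$$\|y\|/\Lambda\le|b|\le\Lambda\|y\|.\tag{8}$$
Define
$$\Phi(w)=\Big(1,\ \|\sigma(\hat w)\|^2,\ \|\sigma(-\hat w)\|^2,\ \big(|b|\,\mathbf 1\{\hat w_j=b\}\big)_{j,b}\Big),$$
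$$\omega=\Big(\sum_j\varphi(0,y_j),\ \varphi(1,0),\ \varphi(-1,0),\ \Big(\frac{\varphi_0(b,y_j)}{|b|}\mathbf 1\{(b,y_j)\text{ satisfies (8)}\}\Big)_{j,b}\Big).$$
Their inner product is within $C\iota$ of $\sum_j\varphi(\hat w_j,y_j)$, and $\|\Phi\|\le C$. For each $j$, at most $C_\iota$ values of $b$ satisfy (8), and each gives an entry of size at most $C_\iota\|y_j\|$. Hence $\|\omega\|\le C_\iota$. Take $\iota$ small and rescale $\Phi$. ∎

Queries can be made conditionally on a set $A$. The query $\mathbf 1_A\cdot(\Phi,1)/\sqrt2$ estimates $P(A)$, $\mathbb E[\mathbf 1_A\Phi]$ and $\mathbb E[\mathbf 1_A\Phi\Phi^\top]$. If $P(A)$ is at least a given constant, a small enough constant accuracy gives the first two conditional moments to any desired constant accuracy. On lighter sets the estimates may be wrong. We therefore stop every subroutine when it reaches its budget of queries or cells.

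**Lemma 7.** For every $\kappa\in(0,1)$ there is $J=J(\kappa)$ with the following property. Let $\Phi$ map a finite set into the unit ball of $\mathbb R^M$, and let $P$ be a distribution on that set. Using at most $J$ queries of accuracy $1/J$ and dimension $M+1$, one can find a partition into at most $J$ cells $A$, and distributions $\tilde P_A$ on the set, such that
$$\sum_AP(A)\operatorname{dev}(A)\le\kappa,\qquad \operatorname{dev}(A):=\sup_{\|v\|\le1}\mathbb E_P\big[\,|\langle v,\Phi-\mathbb E_{\tilde P_A}\Phi\rangle|\ \big|\ A\big].$$

*Proof.* Put $\iota=\kappa^2/9$ and start with one cell. Let $\mu_A$ and $\Sigma_A$ be the conditional mean and covariance of $\Phi$. In each round, obtain estimates with $\hat\mu_A$ in the convex hull of the range of $\Phi$, with $\|\hat\Sigma_A\|\le1$, and with
$$\sum_A|\hat P(A)-P(A)|+\sum_AP(A)\big(\|\hat\mu_A-\mu_A\|+\|\hat\Sigma_A-\Sigma_A\|\big)\le\iota.$$
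This is possible because the number of cells is bounded in advance, so cells below a small mass threshold contribute negligibly.

Stop if $\sum_A\hat P(A)\lambda_{\max}(\hat\Sigma_A)\le3\iota$. Otherwise let $v_A$ be a top unit eigenvector of $\hat\Sigma_A$. Split $A$ according to the value of $\langle v_A,\Phi\rangle$, using intervals of length $\sqrt\iota$. The average variance in the directions $v_A$ falls from at least $2\iota$ to at most $\iota$. The average variance in the orthogonal directions does not increase. So $\sum_AP(A)\operatorname{tr}\Sigma_A$, which starts at most $1$, falls by at least $\iota$. There are at most $1/\iota$ splitting rounds.

At the end $\sum_AP(A)\|\Sigma_A\|\le4\iota$. Choose $\tilde P_A$ with $\mathbb E_{\tilde P_A}\Phi=\hat\mu_A$. The average deviation is then at most $2\sqrt\iota+\iota\le\kappa$. ∎

For independent $\theta\sim Q$ and $x\sim P$, and a vector-valued function $F(\theta,x)$, define the seminorms
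$$[F]_1=\mathbb E_\theta\sup_{\|v\|\le1}\mathbb E_x|\langle v,F\rangle|,\qquad[F]_2=\mathbb E_x\sup_{\|v\|\le1}\mathbb E_\theta|\langle v,F\rangle|.$$

**Definition 5.** A *$\zeta$-split* of layer $l$ consists of vector-valued functions $r(\theta)$ and $s(x)$ and a number $\tau\ge0$, all bounded by $2(20+2R)^l$, such that $e=h_l-r-s$ satisfies
$$[s]_1\le\zeta,\qquad[e]_1\le\zeta,\qquad[e]_2\le\zeta,\qquad\mathbb E\big|\|e\|-\tau\big|\le\zeta.$$

Given a split of layer $l\le L-2$, put
$$U=W_{l+1}^{(0)},\qquad p(\theta)=(U+\Delta_{l+1})r(\theta),\qquad q(x)=Us(x).\tag{9}$$

**Lemma 8.** For every $l\le L-2$ and $\kappa>0$ there is $\zeta>0$ such that w.h.p. the following holds. For all finitely supported $Q,P$ and every $\zeta$-split of layer $l$, the function $F=h_{l+1}-\bar\sigma_\tau(p+q)$ satisfies
$$[F]_1+[F]_2+\mathbb E\big|\|h_{l+1}\|^2-\nu_\tau(p+q)\big|\le\kappa.\tag{10}$$

*Proof.* It suffices to prove (10) with $C\kappa$ on the right. Condition on the first $l$ matrices, and assume their norms are at most $4$.

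Let $N$ be a constant to be chosen. A *configuration* consists of the following, indexed by $i,j\in[N]$:

- parameters $\theta_i\in\Theta$ and inputs $x_j\in\mathcal X$;
- arbitrary vectors $r_i,s_j,p_i,q_j$ of norm at most $C$;
- vectors $v_i,v_j'$ of norm at most $1$.

We require that $e_{ij}=h_l(\theta_i,x_j)-r_i-s_j$ satisfy $\|\sum_{ij}e_{ij}e_{ij}^\top\|\le C'$, for a suitably large $C'=C'(L,R)$. The set of configurations does not depend on $U$. Put
$$X_{ij}=\sigma(p_i+q_j+Ue_{ij}),\qquad E_{ij}=X_{ij}-\bar\sigma_{\|e_{ij}\|}(p_i+q_j),$$
$$Y=\frac1{N^2}\sum_{ij}\Big(|\langle v_i,E_{ij}\rangle|+|\langle v_j',E_{ij}\rangle|+\Big|\|X_{ij}\|-\sqrt{\nu_{\|e_{ij}\|}(p_i+q_j)}\Big|\Big).$$

*One configuration.* The vector $Ue_{ij}$ has the law of $\|e_{ij}\|G$. The Gaussian Poincaré inequality therefore gives $\mathbb E_UY\le C/\sqrt m$. Also
$$|Y(U)-Y(U')|\le\frac3N\Big(\sum_{ij}\|(U-U')e_{ij}\|^2\Big)^{1/2}\le\frac CN\|U-U'\|_F .$$
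The entries of $U$ have variance $2/m$. By Gaussian concentration, $\Pr[Y>2\kappa]\le\exp(-\kappa^2N^2m/C)$ for large $m$.

*All configurations.* Measure the distance between configurations by the largest distance between corresponding components. By Lemma 2, there is a $\kappa$-net of size $\exp(C_\kappa Nm)$ that consists of configurations. Choose $N$ so large that the union bound over this net tends to zero. When $\|U\|\le4$, the function $Y$ is $C$-Lipschitz in the configuration. Hence w.h.p. $Y\le C\kappa$ for every configuration.

*From configurations to distributions.* Fix such a $U$, a $\zeta$-split, and functions $v(\theta)$ and $v'(x)$ into the unit ball. Draw $\theta_i\sim Q$ and $x_j\sim P$ independently, and evaluate $r,s,p,q,v,v'$ at these points.

If $j\ne j'$, conditioning on everything except $x_j$ gives $\mathbb E|\langle e_{ij},e_{i'j'}\rangle|\le C[e]_1$. If $i\ne i'$, the same bound holds with $[e]_2$. So, except with probability $CN^4\zeta$, the absolute off-diagonal entries of the Gram matrix of the $e_{ij}$ sum to at most $1$. In that case the sample is a configuration. Since $Y\le C$ always, its expectation over the sample is at most $C\kappa+CN^4\zeta$. All $N^2$ summands have this same expectation.

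Finally, $h_{l+1}=\sigma(p+q+Ue+\Delta_{l+1}(s+e))$. Summing over the rows of $\Delta_{l+1}$, which depend only on $\theta$, gives
$$\mathbb E\|\Delta_{l+1}(s+e)\|^2\le CR^2[s+e]_1\le C\zeta.$$
Replacing $X_{ij}$ by $h_{l+1}$ and $\|e\|$ by $\tau$ therefore costs at most $C\sqrt\zeta$. Passing from norms to squared norms costs a factor $C$. Take suprema over $v$ and $v'$, and choose $\zeta$ small. ∎

A *rectangle* is a product subset of $\Theta_0\times\mathcal X_0$. Conditioning on a rectangle keeps $\theta$ and $x$ independent.

**Lemma 9.** For every $l\le L-1$ and $\zeta>0$ there is $T$ such that w.h.p. the following holds for all $\Theta_0,\mathcal X_0$. Some $T$-procedure outputs a partition into at most $T$ rectangles, each with a triple $(r,s,\tau)$ bounded as in Definition 5. For all $Q,P$ and all valid answers, the triple is a $\zeta$-split of layer $l$ under the conditional distributions, except on rectangles of total mass at most $\zeta$.

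*Proof.* For $l=0$, apply Lemma 7 to $\Phi(x)=x$ with tolerance $\zeta^2$. On a cell $A$ take $r=\mathbb E_{\tilde P_A}x$, $s=x-r$ and $\tau=0$. Markov's inequality gives the claim.

*The inductive construction.* To pass from $l$ to $l+1$, choose constants in the following order.

1. Take $\kappa$ small in terms of $\zeta$.
2. Take $\Phi$ and $T_0\ge1$ from Lemma 6 with tolerance $\kappa$.
3. Take $J$ from Lemma 7 with tolerance $\kappa^2/T_0$.
4. Take $\zeta'\le\kappa$ from Lemma 8 with tolerance $\kappa^2/J^2$.

Run the procedure for layer $l$ with tolerance $\zeta'$. It returns at most $T'$ rectangles, and in each of them the functions $p,q$ of (9) are known. Apply Lemma 7 to $\Phi\circ p$ and to $\Phi\circ q$ under the conditional distributions. Choose the query accuracy so that this works in every rectangle of mass at least $\kappa/T'$.

Each rectangle is thereby cut into at most $J^2$ subrectangles. Each subrectangle comes with two known distributions from Lemma 7. Let $\tilde p$ and $\tilde q$ be independent images of these distributions under $p$ and $q$, and write $\tilde{\mathbb E}$ for averaging over them.

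We give up on the following sets, whose total mass is at most $5\kappa$:

- rectangles where the split of layer $l$ fails;
- rectangles of mass below $\kappa/T'$;
- subrectangles of relative mass below $\kappa/J^2$;
- subrectangles with a side of deviation above $\kappa/T_0$.

Fix a remaining subrectangle and condition on it. Conditioning multiplies the left side of (10) by at most the inverse relative mass, so (10) holds here with right side $\kappa$. By Lemma 6, every fixed test function $\Psi$ satisfies
$$\mathbb E_\theta|\Psi(p)-\tilde{\mathbb E}\Psi(\tilde p)|\le3\kappa,\qquad\mathbb E_x|\Psi(q)-\tilde{\mathbb E}\Psi(\tilde q)|\le3\kappa.\tag{11}$$
The same bounds hold for averages of test functions.

*The new split.* Define
$$r'(\theta)=\tilde{\mathbb E}\,\bar\sigma_\tau(p+\tilde q),\qquad s'(x)=\tilde{\mathbb E}\big[\bar\sigma_\tau(\tilde p+q)-\bar\sigma_\tau(\tilde p+\tilde q)\big].$$
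With $F$ as in Lemma 8, the remainder $e'=h_{l+1}-r'-s'$ equals
$$e'=F+\tilde{\mathbb E}\big[\bar\sigma_\tau(p+q)-\bar\sigma_\tau(p+\tilde q)-\bar\sigma_\tau(\tilde p+q)+\bar\sigma_\tau(\tilde p+\tilde q)\big].$$
Apply (11) to the first form in (7), once with $\theta$ fixed and once with $x$ fixed. This gives $[s']_1\le3\kappa$ and $[e']_1,[e']_2\le7\kappa$.

It remains to control $\|e'\|$. We have
$$\|e'\|^2=\|h_{l+1}\|^2-\|r'\|^2-\|s'\|^2-2\langle r',s'+e'\rangle-2\langle s',e'\rangle.$$
By the bounds just proved, both inner products are at most $C\kappa$ in $L_1$. Each of the other three terms is within $C\kappa$ in $L_1$ of a known number:

- For $\|h_{l+1}\|^2$, use (10) and then (11) twice. The number is $\tilde{\mathbb E}\nu_\tau(\tilde p+\tilde q)$.
- The term $\|r'\|^2$ is an average of test functions of $p$ of the second form, so (11) applies.
- The term $\|s'\|^2$ expands into a known constant and averages of test functions of $q$ of the first two forms, so (11) applies again.

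So $\mathbb E|\|e'\|^2-b|\le C\kappa$ for a known $b\le\tilde{\mathbb E}\nu_\tau(\tilde p+\tilde q)$. With $\tau'=\sqrt{\max(b,0)}$ we get $\mathbb E|\|e'\|-\tau'|\le C\sqrt\kappa$. The size bounds of Definition 5 follow from $\|\bar\sigma_\tau(w)\|\le\sqrt{\nu_\tau(w)}\le\|w\|+\sqrt2\,\tau$. For small $\kappa$, the triple $(r',s',\tau')$ is a $\zeta$-split. ∎

**Proof of Lemma 5.** Apply Lemma 9 to layer $L-1$, and let $w_\theta$ be the last-layer weight vector. On each good rectangle,
$$\mathbb E|f_\theta(x)-\langle w_\theta,r(\theta)\rangle|\le(4+R)[s+e]_1\le C\zeta.$$
The other rectangles contribute at most $C\zeta$ in total. Output the partition of $\mathcal X_0$ generated by the input sides of all the rectangles. For fixed $\theta$, the rectangle containing $(\theta,x)$ depends only on the cell of $x$. The approximation above is therefore constant on each cell. Take $\zeta=\alpha/C$ and replace $T$ by $2^T$. ∎

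**Proof of Theorem 4.** (a) Fix $x_1,\dots,x_n$, and let $P$ be their empirical distribution. For uniform signs $\varsigma_i$, let $Q$ be the law of a maximizer of $\sum_i\varsigma_if_\theta(x_i)$. Apply Lemma 5 with exact answers. The approximating functions can be clipped to $[-B,B]$, so
$$\mathbb E\sup_\theta\frac1n\sum_i\varsigma_if_\theta(x_i)\le\alpha+\frac Bn\sum_{\text{cells }A}\mathbb E\Big|\sum_{i:\,x_i\in A}\varsigma_i\Big|\le\alpha+B\sqrt{T/n}.$$
By symmetrization and contraction, the expected excess risk of empirical risk minimization is at most twice this bound. The same holds over any subset of $\Theta$. Rescale $\alpha$.

(b) Each record affects the data supplied to only one mechanism. For a query answered from $b$ samples, a record changes at most one sample, so the Frobenius sensitivity is at most $2/b$. All later steps use other records and previous outputs. By Lemma 1, Algorithm 1 is $(\epsilon,\delta)$-DP.

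By (a), a constant batch size $n_0$ makes the mean excess risk of $\theta\sim Q$ at most $C\alpha$. Each query uses $b\ge n/C_\alpha$ fresh samples. Given the earlier answers, its sampling error has expected Frobenius norm at most $b^{-1/2}$. Its noise has expected operator norm at most $C\sqrt{M\log(2/\delta)}/(b\epsilon)$, where $M\le Tm\log m$. For the stated $n$, the sum of the two is at most $\alpha/T^2$. By Markov's inequality, all answers are valid with probability at least $1-\alpha$.

In that case Lemma 5 gives a function that is constant on each cell and has excess risk at most $C\alpha$. Clipping it to $[-1,1]$ and rounding its values adds at most $\alpha$. Step 4 chooses among at most $(1+2/\alpha)^T$ functions, which are independent of $D_3$. Lemma 1(2) and Hoeffding's inequality bound the additional error by $C_\alpha(n^{-1/2}+(n\epsilon)^{-1})\le\alpha$. The event of an invalid answer contributes at most $2\alpha$. Rescale $\alpha$.

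(c) By Lemma 2, the networks have an $\alpha$-net of size $e^{C_\alpha m}$ in the supremum norm. Clip its members to $[-1,1]$ and apply Lemma 1(2) with $\pi$ uniform. By Hoeffding's inequality, the excess risk is at most $\alpha+C_\alpha(\sqrt{m/n}+m/(n\epsilon))$. Rescale $\alpha$. ∎
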